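# Online Pairwise Learning with Differential Privacy: Tight Bounds on Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

An online pairwise learner is charged on records that it has already seen, so small regret does not by itself imply small population risk. Huai et al. (2020) bridge this gap for their differentially private learners with a Rademacher complexity term. We determine, up to universal constants, what privacy and regret imply about generalization in expectation. Consider symmetric, convex, Lipschitz and smooth pairwise losses on the unit ball of $\mathbb R^d$, and a learner whose sequence of $n$ outputs is $(\epsilon,\delta)$-differentially private. If its expected regret is at most $R\in[\sqrt n,n]$ and $\delta\le R/n$, then its worst possible expected generalized regret is
$$\Theta\Big(R+\min\big\{d_n,\ e^{\epsilon}R,\ e^{\epsilon/4}\sqrt{d_nR}\big\}\Big),\qquad d_n=\min\{d,n\}.$$
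The last term is the smallest when $\epsilon$ lies between $\frac23\log(d_n/R)$ and $2\log(d_n/R)$. It cannot be derived from the privacy of individual outputs. For the averaged parameter in sufficiently high dimension, the worst possible expected error is $\Theta(\min\{e^\epsilon r,\,e^{\epsilon/6}r^{2/3},\,\sqrt r\})$, where $r=R/n$. Both lower bounds are attained by purely private learners whose expected regret is at most $R$ on every fixed stream.

## Introduction

Tasks such as AUC maximization and metric learning measure a model on pairs of records. In their online form, each new record is paired with all earlier ones, and the learner pays the average loss on these pairs. Huai et al. (2020) introduced differential privacy (DP) to this model. They require the whole sequence of released parameters to be private, and they bound the regret of two algorithms that meet this requirement.

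A regret bound must still be converted into a statement about new data. For pointwise losses this step is free (Cesa-Bianchi, Conconi, and Gentile 2004). For pairwise losses it is not, since the learner knows one member of every pair before it chooses its parameter. Theorem 4 of Huai et al. therefore uses the conversion of Kar et al. (2013). It adds a Rademacher term, which for general Lipschitz losses is bounded by $O(\sqrt{dn})$ over $n$ rounds, and it makes no use of privacy.

How far can this conversion be improved? Known arguments, applied to one round at a time, bound the generalized regret by $O(e^\epsilon R)$ and by $O(R)+\tilde O(d)$. These bounds miss a feature of the online model. A learner that overfits throughout a stream must start fitting each record soon after it arrives. Its outputs then reveal the arrival time as well as the presence of the record, and privacy must pay for both. We quantify this effect for symmetric, convex, Lipschitz and smooth losses, with $\sqrt n\le R\le n$ and $\delta\le R/n$.

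- Firstly, we prove the bound $O(R+e^{\epsilon/4}\sqrt{d_nR})$ on the expected generalized regret. We then construct a learner, the online pairwise deletion method (**OnPairDel**), which shows that the best of the three bounds is tight for all $n$, $d$ and $\epsilon$, with no logarithmic gap. For example, take $d\ge n$, $R=\sqrt n$ and $\epsilon=\frac12\log n$. The round-by-round bounds are trivial, whereas the correct answer is $\Theta(n^{7/8})$.
- Secondly, we study the averaged parameter, which Huai et al. use as an offline estimator. For $d$ at least a constant times $n^{7/4}$, its worst expected error is $\Theta(\min\{e^\epsilon r,e^{\epsilon/6}r^{2/3},\sqrt r\})$. The upper bound holds in every dimension.

For bounded $\epsilon$ the two answers are simply $\Theta(R)$ and $\Theta(r)$. The new regimes concern larger privacy budgets. Our lower bounds limit what can be deduced from privacy and regret. They do not say that a particular algorithm of Huai et al. overfits.

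## Related Work

Online-to-batch conversions for pairwise losses were proved by Wang et al. (2012) using covering numbers, and by Kar et al. (2013) using Rademacher averages. Those results hold with high probability and do not need convexity, while ours hold in expectation and do need it. Xue et al. (2021) and Yang et al. (2021) improved the offline rates of Huai et al. by analyzing specific stable algorithms. Our question concerns all private online learners.

Empirical risk minimizers can overfit convex problems (Shalev-Shwartz et al. 2009; Feldman 2016; Burla and Livni 2026). Our examples borrow Feldman's use of exponentially many nearly orthogonal vectors. Carmon, Livni, and Yehudayoff (2023) proved the upper bound $\tilde O(d/n+1/\sqrt n)$ for such minimizers. We borrow their decomposition into a linear part and a nonnegative Bregman divergence, and their net argument. That privacy implies generalization is also well known (Dwork et al. 2015; Bassily et al. 2016). The bound $O(e^\epsilon R)$ follows directly from this fact and that decomposition, and we do not count it as a contribution.

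The leakage of arrival times has precedents. It underlies the packing bound for continual counting (Dwork et al. 2010a), and Jagielski et al. (2023) study membership attacks on repeatedly updated models. The noisy table in our example resembles the density estimator of Dwork et al. (2010b). To our knowledge, the change-point inequality of Lemma 3 and the resulting tight trade-offs are new.

## Preliminaries

Two streams are neighbors if they differ in one position. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. Logarithms are natural, and all functions are assumed measurable.

**Definition 1** (Differential privacy (Dwork et al. 2006)). *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$. It is $\epsilon$-DP if this holds with $\delta=0$.*

Unless a fixed stream is specified, the records $z_1,z_2,\dots$ are i.i.d. from a distribution $\mathcal P$ on a universe $\mathcal D$. The symbols $z,z'$ denote fresh independent records. For a function $f$ on $\mathcal D$, possibly random, put
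$$\mathcal Pf=\int f\,d\mathcal P,\qquad \mathcal P_tf=\frac1t\sum_{i\le t}f(z_i).$$
Our online upper bounds use privacy through the following standard fact. All proofs are in the supplementary material.

**Lemma 1.** *Let $O$ be the output of an $(\epsilon,\delta)$-DP algorithm. For every $i$ and every function $\Phi$ with values in $[0,1]$,*
$$\mathbb E\,\Phi(O,z_i,z)\le e^\epsilon\,\mathbb E\,\Phi(O,z,z_i)+\delta .$$

### Pairwise Losses

The population risk is $L_{\mathcal P}(w)=\mathbb E\,\ell(w;z,z')$, which we assume is finite. Fix a minimizer $w^*$ over the constraint set $\mathcal C$. The generalization error is $\mathrm{Err}_{\mathcal P}(w)=L_{\mathcal P}(w)-L_{\mathcal P}(w^*)$.

**Assumption 1.** *The set $\mathcal C$ is a closed convex subset of the unit ball of $\mathbb R^d$. For all $x,x'\in\mathcal D$, the function $\ell(\cdot;x,x')=\ell(\cdot;x',x)$ is convex and $1$-smooth on $\mathbb R^d$, and its gradient has norm at most $1$ on $\mathcal C$.*

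After scaling, this covers the logistic AUC and metric learning losses with bounded features. Huai et al. write losses in the form $\phi(Y(y,y')h(w;x,x'))$ with a general score $h$. Our examples fit this form up to an additive constant: take all labels equal to $1$, $Y=yy'$, $\phi$ logistic and $h=\phi^{-1}(\ell+\log2)$.

### Online Learners

We index the stream so that there are $n$ outputs and $n+1$ records. The output $w_t\in\mathcal C$ is a function of $z_1,\dots,z_t$ and an independent random seed. With $\hat L_{t+1}(w)=\frac1t\sum_{i\le t}\ell(w;z_{t+1},z_i)$, the **regret** and the **generalized regret** are
$$\mathcal R=\sum_{t=1}^n\hat L_{t+1}(w_t)-\min_{w\in\mathcal C}\sum_{t=1}^n\hat L_{t+1}(w),\qquad \mathcal R_{\mathcal P}=\sum_{t=1}^n\mathrm{Err}_{\mathcal P}(w_t).$$
Throughout the paper,
$$n\ge2,\qquad \epsilon\ge0,\qquad \sqrt n\le R\le n,\qquad r=R/n,\qquad 0\le\delta\le r. \tag{1}$$
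This range includes the choice $\delta=1/n$ of Huai et al.

**Definition 2.** *An $(\epsilon,\delta,R)$-learner is an online algorithm for which the sequence $(w_1,\dots,w_n)$ is $(\epsilon,\delta)$-DP and $\mathbb E\,\mathcal R\le R$.*

Following Carmon, Livni, and Yehudayoff (2023), we subtract the tangent at $w^*$. Define
$$B_2(w;x,x')=\tfrac12\big[\ell(w;x,x')-\ell(w^*;x,x')-\langle\nabla\ell(w^*;x,x'),w-w^*\rangle\big],$$
$$B(w;x)=\mathbb E\,B_2(w;z,x),\qquad \lambda(w)=\langle\nabla L_{\mathcal P}(w^*),w-w^*\rangle .$$
We write $B(w)$ for $B(w;\cdot)$. Both $B_2$ and $B$ are nonnegative, convex and $\frac12$-smooth in $w$. On $\mathcal C$ they are $1$-Lipschitz and at most $1$, and $\lambda\ge0$ there by the optimality of $w^*$. Moreover,
$$\mathrm{Err}_{\mathcal P}(w)=\lambda(w)+2\,\mathcal PB(w). \tag{2}$$

**Lemma 2.** *Under Assumption 1 and (1), if $\mathbb E\mathcal R\le R$, then $\sum_t\mathbb E\lambda(w_t)\le5R$ and $\sum_t\mathbb E\,\mathcal P_tB(w_t)\le3R$.*

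## Online Private Pairwise Learning

We first prove the upper bound and then give the learner that attains it. By Lemma 2, the task is to compare the population mean of a nonnegative function with its mean on past records. Our main tool does this without any convexity.

**Lemma 3** (Change-point inequality). *Let $(w_1,\dots,w_T)$ be the $(\epsilon,\delta)$-DP output of an online algorithm, and let $p\in(0,1]$. For each $t$, let $\psi_t:\mathcal D\to[0,1]$ be determined by $w_t$ and satisfy $\mathcal P\psi_t\le p$. If*
$$\sum_{t\le T}\mathbb E\,\mathcal P_t\psi_t\le Q\quad\text{and}\quad Q\ge\max\{\sqrt T,\delta T\},$$
*then*
$$\sum_{t\le T}\mathbb E\,\mathcal P\psi_t\lesssim(pe^\epsilon)^{1/4}\sqrt{TQ}.$$

The proof considers two events together: the loss of a record in the stream ends near its arrival time, and the loss of a fresh record continues. After the two records are exchanged, both events become unlikely. A single factor $e^\epsilon$ must then compensate for the product of two small quantities.

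**Theorem 1.** *Under Assumption 1 and (1), every $(\epsilon,\delta,R)$-learner satisfies*
$$\mathbb E\,\mathcal R_{\mathcal P}\lesssim R+\min\big\{d_n,\ e^\epsilon R,\ e^{\epsilon/4}\sqrt{d_nR}\big\},\qquad d_n=\min\{d,n\}. \tag{3}$$

The matching learner maintains a set of elements on which it accepts a loss. It deletes observed records from this set with high probability. It also deletes other elements at a low rate, which hides the arrival times. Algorithm 1 gives the details.

**Algorithm 1** Online Pairwise Deletion (OnPairDel)

1. **Input:** $\epsilon$ with $e^\epsilon\ge4$; positive integers $T\le n$, $m\le e^{\epsilon/2}$ and $b$, with $mb\le T/2$; records from $[N]$, where $N=2T$; points $v_{j,A}\in\mathcal C$ for $j\in[m]$ and $A\subseteq[N]$.
2. Let $E_0=\{1,\dots,T-mb\}$, and let $E_1,\dots,E_m$ be the next $m$ intervals of length $b$. Set $A_0=[N]$.
3. Set $h_0=\frac12$ and $h_j=\frac1{2m}$ for $j\ge1$. Set $\beta_j=e^{-\epsilon}/h_j$, which is at most $1$.
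4. **For** $j=0,\dots,m-1$:
   - At the end of $E_j$, let $c_j(x)$ count the occurrences of $x$ during $E_j$.
   - Put each $x\in[N]$ into $S_j$ independently with probability $(1-h_j)\beta_j^{c_j(x)}$.
   - Set $A_{j+1}=A_j\cap S_j$, and output $w_t=v_{j+1,A_{j+1}}$ for $t\in E_{j+1}$.
5. Output $w_t=0$ in all other rounds.

**Lemma 4.** *Algorithm 1 is $\epsilon$-DP. For every fixed stream, every $j\in[m]$ and every $t\in E_j$,*
$$\frac1t\sum_{i\le t}\Pr[z_i\in A_j]\le2e^{-\epsilon}+\frac{6b}T .$$
*If the records are i.i.d. uniform on $[N]$, then $\mathbb E(|A_j|/N)^2\ge1/64$.*

The next lemma represents these sets by parameters of a convex loss.

**Lemma 5.** *Let $\kappa\in(0,1]$ and $d\ge6N/\kappa^2$. There are unit vectors $u_A\in\mathbb R^d$, indexed by $A\subseteq[N]$, and a nonnegative $\kappa$-Lipschitz loss $\ell_\kappa$ satisfying Assumption 1 on the unit ball, such that $\ell_\kappa(0;x,x')=0$ and*
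$$\ell_\kappa(u_A;x,x')\le\kappa\,\mathbf 1[x,x'\in A],\qquad \ell_\kappa(\kappa u_A;x,x')\ge\frac{\kappa^2}8\,\mathbf 1[x,x'\in A].$$

**Theorem 2.** *For every $d\ge1$ and all parameters satisfying (1), there are a problem satisfying Assumption 1 and an $\epsilon$-DP learner, with expected regret at most $R$ on every fixed stream, such that*
$$\mathbb E\,\mathcal R_{\mathcal P}\gtrsim R+\min\big\{d_n,\ e^\epsilon R,\ e^{\epsilon/4}\sqrt{d_nR}\big\}.$$

The last term depends on protecting the whole output sequence.

**Proposition 1.** *Under Assumption 1 and (1), suppose that $\mathbb E\mathcal R\le R$ and that each $w_t$ is only required to be $(\epsilon,\delta)$-DP separately. Then the worst possible value of $\mathbb E\mathcal R_{\mathcal P}$ is $\Theta(R+\min\{d_n,e^\epsilon R\})$.*

**Remark 1.** Proposition 1 shows that no argument using only the privacy of individual outputs can prove (3). At $e^\epsilon=d_n/R\ge1$, such an argument gives at best $O(d_n)$. The answer under sequence privacy is $\Theta(d_n^{3/4}R^{1/4})$.

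## Offline Private Pairwise Learning

### Generalization Error of the Averaged Parameter

Huai et al. obtain an offline estimator from $\bar w=\frac1n\sum_tw_t$ and the inequality $\mathrm{Err}_{\mathcal P}(\bar w)\le\mathcal R_{\mathcal P}/n$. This inequality can lose a polynomial factor. To fit new records, a learner has to move unpredictably, and such moves partly cancel in the average. The following lemma measures the cancellation by a quantity that Lemma 3 controls.

**Lemma 6.** *Under Assumption 1 and (1), suppose that $\mathbb E\mathcal R\le R$. For $a\in(0,1]$, let*
$$\pi=\max\Big\{r,\ \frac1n\sum_t\mathbb E\,\mathcal P\min\{B(w_t)/a,1\}\Big\}.$$
*Then $\mathbb E\,\mathcal PB(\bar w)\lesssim a\pi+\sqrt{r\pi}$.*

**Theorem 3.** *Under Assumption 1 and (1), every $(\epsilon,\delta,R)$-learner satisfies*
$$\mathbb E\,\mathrm{Err}_{\mathcal P}(\bar w)\lesssim\min\big\{e^\epsilon r,\ e^{\epsilon/6}r^{2/3},\ \sqrt r\big\}. \tag{4}$$
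*Conversely, let $d\ge Cn^{7/4}$ for a sufficiently large universal $C$. Then there are a problem satisfying Assumption 1 and an $\epsilon$-DP learner, with expected regret at most $R$ on every fixed stream, that attain (4) up to a universal constant.*

### Comparison with Offline Algorithms

An offline algorithm sees $D=(z_1,\dots,z_n)$ and releases one parameter. Its optimality gap $\mathrm{Err}_D(w)$ is the excess of $L(w;D)=\frac1{n(n-1)}\sum_{i\ne j}\ell(w;z_i,z_j)$ over its minimum on $\mathcal C$. In this setting the standard argument is already tight.

**Proposition 2.** *Under Assumption 1 and (1), let $d\ge12n$. Among $(\epsilon,\delta)$-DP offline algorithms with $\mathbb E\,\mathrm{Err}_D(w)\le r$, the worst possible value of $\mathbb E\,\mathrm{Err}_{\mathcal P}(w)$ is $\Theta(\min\{1,e^{2\epsilon}r\})$.*

**Remark 2.** Let $r=n^{-1/2}$, $\epsilon=c\log n$ and $d\ge Cn^{7/4}$. The worst expected error is $\Theta(n^{-\alpha})$, with $\alpha$ as follows.

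| Quantity | Private object | Exponent $\alpha$ |
|---|---|---|
| Offline error | one parameter | $\max\{\frac12-2c,\ 0\}$ |
| $\mathcal R_{\mathcal P}/n$ | each output separately | $\max\{\frac12-c,\ 0\}$ |
| $\mathcal R_{\mathcal P}/n$ | the output sequence | $\max\{\frac12-c,\ \frac{1-c}4,\ 0\}$ |
| $\mathrm{Err}_{\mathcal P}(\bar w)$ | the output sequence | $\max\{\frac12-c,\ \frac{2-c}6,\ \frac14\}$ |

In the first three rows, constant error becomes possible at $c=\frac14$, $\frac12$ and $1$, respectively.

## Conclusion

We determined the best conversion from regret to expected generalized regret for private online learning with symmetric smooth convex pairwise losses, up to universal constants in the range (1). In high dimension we did the same for the averaged parameter. Both answers contain a regime governed by the need to hide when a record arrived. The averaged parameter in lower dimensions, regret below $\sqrt n$, and high-probability bounds are not settled here.

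## Supplementary Material

### Proof of Lemma 1

Let $O'$ be the output when $z_i$ is replaced by $z$. Condition on all records and integrate Definition 1 over the level sets of $\Phi$. This gives $\mathbb E\Phi(O,z_i,z)\le e^\epsilon\mathbb E\Phi(O',z_i,z)+\delta$. The triple $(O',z_i,z)$ has the law of $(O,z,z_i)$. ∎

In particular, if $\psi_t:\mathcal D\to[0,1]$ is determined by $w_t$, then
$$\mathbb E\,\mathcal P\psi_t\le e^\epsilon\,\mathbb E\,\mathcal P_t\psi_t+\delta. \tag{5}$$
This inequality needs only the privacy of $w_t$.

### Proof of Lemma 2

Let $g(x)=\mathbb E\nabla\ell(w^*;z,x)$, so that $\mathcal Pg=\nabla L_{\mathcal P}(w^*)$. Use $w^*$ as the comparator. Since $z_{t+1}$ is independent of $(w_t,z_1,\dots,z_t)$,
$$R\ge\sum_t\mathbb E\big[\lambda(w_t)+\langle\mathcal P_tg-\mathcal Pg,\,w_t-w^*\rangle+2\,\mathcal P_tB(w_t)\big].$$
We have $\mathbb E\|\mathcal P_tg-\mathcal Pg\|\le t^{-1/2}$ and $\|w_t-w^*\|\le2$. The middle terms therefore sum to at least $-4\sqrt n\ge-4R$. The other two sums are nonnegative and total at most $5R$. ∎

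### Proof of Lemma 3

Put
$$q=Q/T,\qquad u=(pe^\epsilon)^{1/4}\sqrt q,\qquad \rho=\frac1T\sum_{t\le T}\mathbb E\,\mathcal P\psi_t.$$
We must show $\rho\lesssim u$. This is trivial if $u\ge1$. If $pe^\epsilon<1$, then (5) gives $\rho\le\min\{p,2e^\epsilon q\}\le\sqrt{2pe^\epsilon q}\le\sqrt2\,u$. We may thus assume $\sqrt q\le u<1$.

**Blocks.** Set
$$k=\lfloor\sqrt T\rfloor,\qquad \sigma=q/u,\qquad \tau=pq/u^2 .$$
Since $k\ge\sqrt T/2$, we have $1/k\le2q\le2\min\{u,\sigma\}$. Split the first $k^2$ rounds into consecutive blocks $I_1,\dots,I_k$ of length $k$. Define
$$\varphi_j=\frac1k\sum_{t\in I_j}\psi_t,\qquad F_j=\frac1k\sum_{l=j+2}^k\varphi_l,\qquad G_j=\varphi_j\,\mathbf 1[F_j\le\sigma].$$
These functions take values in $[0,1]$ and are determined by the output sequence. The value $F_j(x)$ is the future loss of $x$, and $G_j(x)$ is its current loss when little future loss remains.

At most $3k$ rounds lie outside $I_1,\dots,I_{k-1}$. Hence
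$$\rho\le6u+\frac1k\sum_{j<k}\mathbb E\,\mathcal P\varphi_j. \tag{6}$$
For $j<k$, let $\tilde{\mathcal P}_j$ denote the empirical mean over the records of $I_{j+1}$. These records arrive before every round that appears in $F_j$, so
$$\frac1k\sum_{j<k}\mathbb E\,\tilde{\mathcal P}_jF_j\le\frac1{k^4}\sum_{i\le t\le T}\mathbb E\,\psi_t(z_i)\le\frac{TQ}{k^4}\le16q. \tag{7}$$

**Discarding blocks.** For all $c_1,\dots,c_k\in[0,1]$ and $s\ge0$,
$$\frac1k\sum_jc_j\,\mathbf 1\Big[\frac1k\sum_{l\ge j+2}c_l\le s\Big]\le s+\frac2k. \tag{8}$$
To see this, take the first $j$ whose indicator equals one, and bound $c_j$ and $c_{j+1}$ by one.

Apply (8) with $c_j=\mathcal P\varphi_j$ and $s=u$. It shows that the blocks with $\mathcal PF_j\le u$ contribute at most $5u$ to $\frac1k\sum_j\mathcal P\varphi_j$.

Next apply (8) with $c_j=\varphi_j(x)$ and $s=\sigma$, and integrate over $x$. This gives $\frac1k\sum_j\mathcal PG_j\le5\sigma$. Thus at most $5\sigma k/\tau$ blocks have $\mathcal PG_j>\tau$, and they contribute at most $5p\sigma/\tau=5u$.

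Both estimates hold for every output sequence. It remains to treat the blocks selected by
$$\chi_j=\mathbf 1[\mathcal PF_j>u\ \text{ and }\ \mathcal PG_j\le\tau],$$
which is again a function of the output sequence.

**Using the order of arrival.** The function $\varphi_j$ is independent of the records of $I_{j+1}$. Given $\varphi_j$, the variable $X=\tilde{\mathcal P}_j\varphi_j$ has mean $\mu=\mathcal P\varphi_j$ and variance at most $\mu/k$. For $\mu>0$ we have $\mu\le2X+(\mu-X)^2/\mu$. Also, $\varphi_j\le G_j+F_j/\sigma$ pointwise. Therefore
$$\mathbb E[\chi_j\mathcal P\varphi_j]\le\frac1k+2\,\mathbb E[\chi_j\tilde{\mathcal P}_jG_j]+\frac2\sigma\,\mathbb E\,\tilde{\mathcal P}_jF_j. \tag{9}$$

**Using privacy.** For $i\in I_{j+1}$, apply Lemma 1 with $\Phi(O,x,x')=\chi_jG_j(x)F_j(x')$:
$$\begin{aligned}
u\,\mathbb E[\chi_jG_j(z_i)]&\le\mathbb E[\chi_jG_j(z_i)F_j(z)]\\
&\le e^\epsilon\,\mathbb E[\chi_jG_j(z)F_j(z_i)]+\delta\\
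&\le e^\epsilon\tau\,\mathbb EF_j(z_i)+\delta .
\end{aligned}$$
The first and last steps integrate out $z$ and use the definition of $\chi_j$. Substitute this into (9), average over $j$ and use (7):
$$\frac1k\sum_{j<k}\mathbb E[\chi_j\mathcal P\varphi_j]\le\frac1k+\frac{32e^\epsilon\tau q}u+\frac{2\delta}u+\frac{32q}\sigma\le68u .$$
Here we used $e^\epsilon\tau q=u^2$, $\delta\le q\le u^2$ and $q/\sigma=u$. Together with (6) and the discarded blocks, this gives $\rho\le84u$. ∎

### Proof of Theorem 1

By (2) and Lemma 2, it suffices to bound $\sum_t\mathbb E\,\mathcal PB(w_t)$. Inequality (5) bounds it by $3e^\epsilon R+\delta n\le4e^\epsilon R$. We now prove the other two bounds.

**Truncation.** Fix $w\in\mathcal C$ and let $\mu=\mathcal PB(w)$. We claim that
$$\mathcal P\min\{B(w),a\}\ge\tfrac38\mu\qquad\text{whenever }a\ge2\sqrt\mu. \tag{10}$$
Assume $\mu>0$ and let $S=\{x:B(w;x)>a\}$. Markov's inequality gives $\mathcal P(S)\le\sqrt\mu/2$. A pair either lies in $S\times S$ or has a member outside $S$. Since $B_2\in[0,1]$ is symmetric,
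$$\mu\le\mathcal P(S)^2+2\,\mathcal P\big(B(w)\mathbf 1_{S^c}\big)\le\mu/4+2\,\mathcal P\min\{B(w),a\},$$
which proves (10).

**Heavy rounds.** Let $\theta_t=300(d/t)^{3/4}$. Call $w\in\mathcal C$ *heavy at time $t$* if $\mathcal PB(w)>\theta_t^2$, and *light* otherwise. Heavy points exist only if $\theta_t<1$, in which case $s=t/d>1$.

For a fixed heavy point $v$, put $a=2\sqrt{\mathcal PB(v)}$. By (10), the variables $\min\{B(v;z_i)/a,1\}$ have mean at least $\frac3{16}\sqrt{\mathcal PB(v)}$. The multiplicative Chernoff bound gives
$$\Pr\big[\mathcal P_tB(v)<\tfrac3{16}\mathcal PB(v)\big]\le e^{-3t\theta_t/128}\le e^{-7ds^{1/4}}.$$
Take an $\eta$-net of the heavy points, consisting of heavy points, with $\eta=\theta_t^2/20$. It can be chosen of size at most $(3/\eta)^d\le s^{3d/2}\le e^{6ds^{1/4}}$. Hence, except with probability $e^{-ds^{1/4}}\le e^{-t^{1/4}}$, every heavy $w$ satisfies
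$$\mathcal P_tB(w)\ge\tfrac3{16}\big(\mathcal PB(w)-\eta\big)-\eta\ge\tfrac18\mathcal PB(w).$$
By Lemma 2, the rounds in which $w_t$ is heavy contribute at most $24R+\sum_te^{-t^{1/4}}\lesssim R$ in expectation.

**Light rounds.** These contribute at most $\sum_{t\le n}\min\{1,\theta_t^2\}\lesssim d_n$. This proves the bound $O(R+d_n)$, without using privacy.

For the last bound, partition $[n]$ into the intervals $J_T=(\lfloor T/2\rfloor,T]$, where $T$ ranges over $n,\lfloor n/2\rfloor,\lfloor n/4\rfloor,\dots,1$. Fix $T$, put $a_T=\min\{1,4\theta_T\}$, and define
$$\psi_t=\mathbf 1[t\in J_T,\ w_t\text{ is light at time }t]\cdot\min\{B(w_t)/a_T,1\}.$$
In every light round of $J_T$,
$$\mathcal P\psi_t\le a_T\qquad\text{and}\qquad\mathcal PB(w_t)\le\tfrac83a_T\,\mathcal P\psi_t .$$
Both inequalities are immediate if $a_T=1$. Otherwise they follow from $2\sqrt{\mathcal PB(w_t)}\le2\theta_t\le a_T$ and (10).

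Apply Lemma 3 with $p=a_T$ and $Q=3R/a_T$. Its hypotheses hold by Lemma 2 and (1). The light rounds of $J_T$ thus contribute at most a constant times
$$a_T(a_Te^\epsilon)^{1/4}\sqrt{TR/a_T}\ \lesssim\ e^{\epsilon/4}\sqrt{TR}\,\min\{1,(d/T)^{9/16}\}.$$
These terms increase geometrically for $T\le d$. They decrease geometrically for $T>d$, because $9/16>1/2$. Their sum is $O(e^{\epsilon/4}\sqrt{d_nR})$. ∎

### Proof of Lemma 4

Suppose that $c_j(x)$ increases by one. The probability of $x\in S_j$ is multiplied by $\beta_j$. The probability of $x\notin S_j$, which is always at least $h_j$, is multiplied by a number in $[1,1/h_j]$. Both factors lie in $[\beta_j,1/h_j]$.

Replacing one record either leaves all counts unchanged, or raises one count and lowers another in the same interval $E_j$. The probability of any value of $(S_0,\dots,S_{m-1})$ therefore changes by a factor of at most $1/(h_j\beta_j)=e^\epsilon$. The outputs are functions of these sets, so they are $\epsilon$-DP.

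Now fix a stream and $t\in E_j$. A record from $E_0$ lies in $A_j$ with probability at most $2e^{-\epsilon}$. The records from $E_1,\dots,E_{j-1}$ contribute at most $mb\cdot2me^{-\epsilon}\le2b$ to the sum, and those from $E_j$ contribute at most $b$. Since $t\ge T/2$, the second claim follows.

For uniform records, a given $x$ is absent from the first $T$ records with probability at least $1/2$. If it is absent, it survives every deletion with probability at least $\frac12(1-\frac1{2m})^m\ge\frac14$. Thus $\mathbb E|A_j|/N\ge1/8$, and Jensen's inequality gives the last claim. ∎

### Proof of Lemma 5

By Hoeffding's inequality, a uniform vector in $\{\pm d^{-1/2}\}^d$ has inner product greater than $\kappa/2$ with a given unit vector with probability at most $e^{-d\kappa^2/8}<2^{-N}$. We can therefore choose the $2^N$ vectors $u_A$ greedily, with all pairwise inner products at most $\kappa/2$. Define
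$$K_{x,x'}=\mathrm{conv}\big(\{0\}\cup\{u_A:\{x,x'\}\not\subseteq A\}\big),\qquad \ell_\kappa(w;x,x')=H_\kappa\big(\mathrm{dist}(w,K_{x,x'})\big).$$
Here $H_\kappa(s)=s^2/2$ for $s\le\kappa$, and $H_\kappa(s)=\kappa s-\kappa^2/2$ otherwise.

This loss is symmetric and vanishes at $0$. It is the Moreau envelope of $\kappa\,\mathrm{dist}(\cdot,K_{x,x'})$, so it is convex, $\kappa$-Lipschitz and $1$-smooth. Its value at $u_A$ is at most $\kappa$, and is zero unless $x,x'\in A$. If $x,x'\in A$, then $\langle u_A,v\rangle\le\kappa/2$ for all $v\in K_{x,x'}$. Hence $\mathrm{dist}(\kappa u_A,K_{x,x'})\ge\kappa/2$, which gives the last inequality. ∎

### Proof of Theorem 2

We use two observations in all the lower bounds.

- Multiplying a loss by a constant in $(0,1]$ preserves Assumption 1 and scales regret and risk equally. It is thus enough to achieve regret $O(R)$.
- For $\ell(w;x,x')=\|w\|^2/2$ on the unit ball, always playing a fixed point of norm $\sqrt r$ is $0$-DP. This *constant learner* has regret and generalized regret $R/2$, and error $r/2$.

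If $e^\epsilon<4$ or $d_n<24$, the constant learner proves the theorem. Otherwise set
$$T=\lfloor d_n/12\rfloor,\qquad W=\min\{T/2,\ e^\epsilon R,\ e^{\epsilon/4}\sqrt{TR}\},$$
$$m=\lfloor\min\{e^{\epsilon/2},W\}\rfloor,\qquad b=\lfloor W/m\rfloor .$$
Then $W\ge1$ and $W/2\le mb\le W$. Take the loss $\ell_1$ of Lemma 5 with $N=2T$, let $\mathcal P$ be uniform, and run Algorithm 1 with $v_{j,A}=u_A$.

The point $0$ has zero loss on every pair. By Lemmas 4 and 5, the expected regret on any fixed stream is at most
$$mb\,(2e^{-\epsilon}+6b/T)\le2R+6mb^2/T .$$
If $W\le e^{\epsilon/2}$, then $b=1$ and $mb^2/T\le1$. Otherwise $m\ge e^{\epsilon/2}/2$, and $mb^2/T\le W^2/(mT)\le2R$. The regret is $O(R)$ in both cases.

In each round of $E_j$ with $j\ge1$, the population risk is at least $\frac18(|A_j|/N)^2$. Hence $\mathbb E\mathcal R_{\mathcal P}\ge mb/512\gtrsim W$. Since $T\ge d_n/24$, either this example or the constant learner gives the stated bound. ∎

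### Proof of Proposition 1

The bounds $O(e^\epsilon R)$ and $O(R+d_n)$ in the proof of Theorem 1 use at most the privacy of each single output.

For the lower bound, we may again assume $e^\epsilon\ge4$ and $d_n\ge24$. Keep $T$, $\mathcal P$ and $\ell_1$ from the previous proof, and let $W=\lfloor\min\{T,e^\epsilon R\}\rfloor$. In each round $t\le W$, draw a new set $A$ by including each $x$ independently with probability
$$\tfrac12(2e^{-\epsilon})^{c(x)}, \tag{11}$$
where $c(x)$ counts $x$ among $z_1,\dots,z_t$. Play $u_A$ in that round, and play $0$ after round $W$.

As in Lemma 4, each output is $\epsilon$-DP. Each of the first $W$ rounds has expected penalty at most $e^{-\epsilon}$ and expected risk $\Omega(1)$. Together with the constant learner, this proves the claim. ∎

### Proof of Lemma 6

Translate so that $w^*=0$. Then $\|w\|\le2$ on $\mathcal C$ and $B(0;x)=0$. Put $b=\lceil n\sqrt{r/\pi}\rceil$, and note that $1\le n\sqrt{r/\pi}\le n$. Split $[n]$ into consecutive blocks $I_j$ of length $b$, the last possibly shorter. Let $\mathcal F_j$ be generated by the seed and the records through $I_j$.

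**The unpredictable part.** Fix $x\in\mathcal D$ and let $s_t=\mathbf 1[B(w_t;x)>a]$. Define
$$(X_j,\gamma_j)=\frac1n\sum_{t\in I_j}s_t\,(w_t,1)\in\mathbb R^{d+1}.$$
Let $(\bar X_j,\bar\gamma_j)$ be its conditional expectation given $\mathcal F_{j-2}$ for $j\ge3$, and zero for $j\le2$. Set
$$(M,\xi)=\sum_j\big[(X_j,\gamma_j)-(\bar X_j,\bar\gamma_j)\big].$$
Summands whose indices have the same parity are orthogonal in $L^2$. The $j$-th summand has second moment at most $5\,\mathbb E\gamma_j^2\le5(b/n)\mathbb E\gamma_j$. Since $s_t\le\min\{B(w_t;x)/a,1\}$, it follows that
$$\int\mathbb E\big[\|M\|^2+\xi^2\big]\,d\mathcal P(x)\le10\,b\pi/n. \tag{12}$$

Let $y_j=\bar X_j/\bar\gamma_j\in\mathcal C$, with $y_j=0$ if $\bar\gamma_j=0$. Then
$$\bar w-M=\frac1n\sum_t(1-s_t)w_t+\sum_j\bar\gamma_jy_j$$
is a nonnegative combination of points of $\mathcal C$ with total weight $1-\xi$. Divide it by $\max\{1,1-\xi\}$ and call the result $v$. The point $v$ is a convex combination of these points and $0$, and $\|\bar w-v\|\le\|M\|+2|\xi|$.

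Since $B(\cdot;x)$ is nonnegative and $\frac12$-smooth on $\mathbb R^d$, we have $\|\nabla B\|^2\le B$. This implies $B(\bar w;x)\le2B(v;x)+\frac12\|\bar w-v\|^2$. By convexity,
$$B(\bar w;x)\le\frac2n\sum_t(1-s_t)B(w_t;x)+2\sum_{j\ge3}\bar\gamma_jB(y_j;x)+\|M\|^2+4\xi^2. \tag{13}$$
After taking expectations and integrating over $x$, the first term is at most $2a\pi$.

**The predictable part.** For $j\ge3$, let $\Lambda_{j,x}$ be the affine tangent of $B(\cdot;x)$ at $y_j$, where $y_j$ depends on $x$. Its slope has norm at most $1$, and its positive part satisfies $\Lambda^+_{j,x}\le B(\cdot;x)$. The whole family $(\Lambda_{j,x})_{x\in\mathcal D}$ is determined by $\mathcal F_{j-2}$. Because $\Lambda_{j,x}$ is affine,
$$\bar\gamma_jB(y_j;x)=\mathbb E\Big[\frac1n\sum_{t\in I_j}s_t\Lambda_{j,x}(w_t)\,\Big|\,\mathcal F_{j-2}\Big]\le\frac1n\sum_{t\in I_j}\mathbb E\big[\Lambda^+_{j,x}(w_t)\mid\mathcal F_{j-2}\big].$$

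The $b$ records of $I_{j-1}$ are independent of $\mathcal F_{j-2}$. Conditionally on $\mathcal F_{j-2}$, we apply three standard facts (Shalev-Shwartz and Ben-David 2014, Lemmas 26.2, 26.9 and 26.10):

- The expected one-sided uniform deviation is at most twice the Rademacher average.
- Applying a $1$-Lipschitz map to each coordinate does not increase that average.
- For linear functions with $\|w\|\le2$ on $b$ vectors of norm at most $1$, the average is at most $2/\sqrt b$.

They give
$$\mathbb E\sup_{w\in\mathcal C}\Big[\int\Lambda^+_{j,x}(w)\,d\mathcal P(x)-\frac1b\sum_{i\in I_{j-1}}\Lambda^+_{j,z_i}(w)\Big]\le\frac4{\sqrt b}.$$
Take $w=w_t$ and use $\Lambda^+_{j,z_i}\le B(\cdot;z_i)$. Then
$$\int\sum_{j\ge3}\mathbb E[\bar\gamma_jB(y_j;x)]\,d\mathcal P(x)\le\frac1{nb}\sum_{i\le t\le n}\mathbb EB(w_t;z_i)+\frac4{\sqrt b}\le\frac{7R}b .$$
The last step uses Lemma 2 and $\sqrt b\le\sqrt n\le R$. Combining this with (12) and (13) yields
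$$\mathbb E\,\mathcal PB(\bar w)\lesssim a\pi+R/b+b\pi/n\lesssim a\pi+\sqrt{r\pi}.\qquad∎$$

### Proof of Theorem 3

**Upper bound.** Convexity and Theorem 1 give $O(e^\epsilon r)$. Lemma 2 gives $\mathbb E\lambda(\bar w)\le5r$, and each term in (4) is at least $r$. By (2), it remains to bound $\mathbb E\,\mathcal PB(\bar w)$.

Lemma 6 with $a=\sqrt r$ gives $O(\sqrt r)$, since $\pi\le1$.

Now take $a=(re^{-\epsilon/2})^{1/3}$. Apply Lemma 3 to $\psi_t=\min\{B(w_t)/a,1\}$, with $T=n$, $p=1$ and $Q=3R/a$. It shows that
$$\pi\lesssim e^{\epsilon/4}\sqrt{r/a}=(e^\epsilon r)^{1/3}.$$
Both $a\pi$ and $\sqrt{r\pi}$ are then $O(e^{\epsilon/6}r^{2/3})$.

**Lower bound.** Let $\rho\in[r,\sqrt r]$ be the minimum in (4). If $\rho\le4r$, the constant learner suffices. Otherwise $e^\epsilon>4$ and $n>256$. Set
$$\kappa_0=\tfrac12\min\{\sqrt\rho,\ r/\rho\},\qquad b=\lfloor n\kappa_0\rfloor,\qquad\kappa=b/n,$$
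$$m=\big\lfloor\rho/(4\kappa_0^2)\big\rfloor=\big\lfloor\max\{1,\ \rho^3/r^2\}\big\rfloor .$$
Since $\kappa_0\ge\sqrt r/2\ge n^{-1/4}/2$, we have $b\ge1$ and $\kappa_0/2\le\kappa\le\kappa_0$. The definition of $\rho$ gives
$$1\le m\le e^{\epsilon/2},\qquad m\kappa\le\tfrac12\max\{\sqrt\rho,\ \rho^2/r\}\le\tfrac12,\qquad \rho/32\le m\kappa^2\le\rho/4 .$$

Take $T=n$, $N=2n$ and $\mathcal P$ uniform. Write $w=(w^{(1)},\dots,w^{(m)})$ with components of dimension $\lceil12n/\kappa^2\rceil$. The total dimension is $O(n/\kappa^3)=O(n^{7/4})$, and any further coordinates are ignored. Let $\mathcal C$ be the unit ball, and use Lemma 5 to define
$$\ell(w;x,x')=\sum_{j=1}^m\ell_\kappa(w^{(j)};x,x').$$
This loss is symmetric, convex and $1$-smooth, and its gradient has norm at most $\kappa\sqrt m\le1$.

Run Algorithm 1, with $v_{j,A}$ equal to $u_A$ in component $j$ and zero elsewhere. By Lemmas 4 and 5, its expected regret on any fixed stream is at most
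$$mb\,\kappa\,(2e^{-\epsilon}+6\kappa)\lesssim n\rho\,(e^{-\epsilon}+r/\rho)\le2R .$$
The $j$-th component of $\bar w$ is $\kappa u_{A_j}$. The same lemmas therefore give
$$\mathbb E\,\mathrm{Err}_{\mathcal P}(\bar w)\ge\frac{\kappa^2}8\sum_{j=1}^m\mathbb E(|A_j|/N)^2\ge\frac{m\kappa^2}{512}\gtrsim\rho.\qquad∎$$

### Proof of Proposition 2

The gradient $\nabla L(w^*;D)$ is an average, over permutations of the sample, of means of $\lfloor n/2\rfloor$ independent pair gradients. Its expected distance from $\nabla L_{\mathcal P}(w^*)$ is therefore at most $\lfloor n/2\rfloor^{-1/2}\le2r$. Comparing the output $w$ with $w^*$, as in Lemma 2, gives
$$\mathbb E\lambda(w)+\frac2{n(n-1)}\sum_{i\ne j}\mathbb EB_2(w;z_i,z_j)\le5r .$$
Replacing two records in the proof of Lemma 1 gives
$$\mathbb EB_2(w;z,z')\le e^{2\epsilon}\,\mathbb EB_2(w;z_i,z_j)+(1+e^\epsilon)\delta .$$
The upper bound follows from (2), $\delta\le r$ and $\mathrm{Err}_{\mathcal P}\le2$.

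For the lower bound, the constant learner handles $e^\epsilon<4$. Otherwise take $N=2n$, the uniform distribution and the loss $\ell_1$. Draw $A$ by (11), using the counts of the whole sample. Output $u_A$ with probability $q=\min\{1,e^{2\epsilon}r\}$, and output $0$ otherwise. As in Lemma 4, this algorithm is $\epsilon$-DP and has expected risk $\Omega(q)$. For $i\ne j$, both $z_i$ and $z_j$ lie in $A$ with probability at most $2e^{-2\epsilon}$, whether or not their values coincide. The expected optimality gap is thus at most $2r$, and halving the loss completes the proof. ∎
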